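\documentclass[preprint,11pt]{elsarticle}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\per}{\mathrm{per}}

\begin{document}

\begin{frontmatter}

\title{Local Fourier analysis and the convergence factor of Galerkin multigrid with one lexicographic Gauss--Seidel sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Odd reflection justifies local Fourier analysis (LFA) for Dirichlet problems when all multigrid components preserve odd symmetry. Lexicographic Gauss--Seidel relaxation does not preserve it. We analyze this smoother for the central difference discretization of $-\Delta u+cu$, $c>0$, on the unit cube with Dirichlet conditions. The cycle uses $d$-linear interpolation, Galerkin coarse operators, one forward pre-smoothing sweep, one backward post-smoothing sweep, and no extra relaxation at the boundary. We prove that the true convergence factor and the LFA factor both lie in $[\rho_d-Ch^2,\rho_d]$, where $\rho_d=((d-1)^2+1)/((d+1)^2+1)$. This holds for the two-grid method in every dimension. It holds for V- and W-cycles with any number of levels if $d\le3$ and $cH^2\le1$ on each coarse grid of step $H$ on which relaxation is done. One-dimensional examples show that LFA is no longer exact if a second sweep or a Neumann condition is introduced.
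\end{abstract}

\begin{keyword}
Local Fourier analysis \sep multigrid \sep Gauss--Seidel relaxation \sep V-cycle
\end{keyword}

\end{frontmatter}

\section{Introduction}

Local Fourier analysis (LFA), which goes back to Brandt~\cite{Bra77}, predicts the convergence factor of a multigrid method by studying it on an infinite grid. Whether the prediction is correct in the presence of a boundary is a separate question. On general domains it has been justified for two-grid cycles supplemented by extra relaxation near the boundary~\cite{Bra94}; see also~\cite{Ste90}. For unmodified cycles on rectangles one can expand in sine functions~\cite{ST82}. Rodrigo, Gaspar and Zikatanov~\cite{RGZ} gave this approach a general form: if every component is \emph{LFA-compatible}, that is, commutes with odd extension, then the Dirichlet iteration is a restriction of the periodic one. This covers Jacobi and red-black relaxation, but not lexicographic Gauss--Seidel relaxation, since a reflection reverses the direction of the sweep. For this smoother, two-grid LFA factors are computed numerically~\cite{TOS}. Hocking and Greif~\cite{HG} found its smoothing factors in closed form, under the simplifying assumptions of LFA.

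Here we dispense with the compatibility of the smoother. We first show that, for symmetric cycles, it can be weakened to a one-sided inequality (Theorem~\ref{t:compare}). Our main result (Theorem~\ref{t:main}) concerns pointwise lexicographic relaxation, to which even this weaker hypothesis does not apply when $d\ge2$. For the Dirichlet reaction-diffusion problem on a cube, with Galerkin coarsening and one sweep before and after the coarse grid correction, the true factor and the LFA factor are both at most
\begin{equation}\label{e:rho}
\rho_d=\frac{(d-1)^2+1}{(d+1)^2+1}=\frac{\gamma_d}{1+\gamma_d},\qquad \gamma_d=\frac{(d-1)^2+1}{4d},
\end{equation}
and both are within $O(h^2)$ of this number. We prove this for two grids in all dimensions. For $d\le3$ we prove it for any number of grids, provided that the reaction term does not dominate on the coarse grids where relaxation is done. In particular, the V-cycle factor tends to $1/5$ in two dimensions and to $5/17$ in three. To our knowledge these limits have not been established before.

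The proof uses two extensions of a grid function. Extension by zero bounds the smoother by a symmetric operator that acts within coarse cells, and odd extension then handles the coarse grid correction. To pass from two grids to many we use McCormick's V-cycle bound~\cite{McC}. Napov and Notay~\cite{NN1,NN2} showed that this bound can be assessed by Fourier analysis where the latter applies, and Lottes~\cite{Lot} used it for polynomial smoothers. What is new here is its sharp evaluation for a smoother that is not compatible.

\section{Preliminaries}

\subsection{The Dirichlet problem and the multigrid cycle}

Let $c>0$ and consider
\[
-\Delta u+cu=f\quad\text{in }(0,1)^d,\qquad u=0\quad\text{on the boundary}.
\]
We use grids of step $h_l=2^lh$, $l=0,\dots,J$, where $J\ge1$ and $1/h_J\geq2$ is an integer. On each grid the nodes are labelled by $k\in\Z^d$. Let $S_j$ be the unit shift in direction $j$, and put $C_j=(S_j+S_j^{-1})/2$ and $T_j=2I-2C_j$. Define
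\begin{equation}\label{e:A}
A(\beta,\eta)=\sum_{j=1}^dT_j\prod_{i\ne j}(I-\beta T_i)+\eta\prod_{i=1}^d(I-\beta T_i),\qquad 0\le\beta\le\tfrac16,\quad\eta>0 .
\end{equation}
On a grid of step $1/n$, the Dirichlet version $X^D$ of a stencil operator $X$ is its principal submatrix on $\{1,\dots,n-1\}^d$. Thus $(X^De,e)=(Xe,e)$ if $e$ is extended by zero. The central difference matrix, multiplied by $h^2$, is the Dirichlet version of $A_0=A(0,ch^2)$.

Let $P$ denote $d$-linear interpolation, and let $A_{l+1}=P^TA_lP$. In one dimension $P^TTP=\frac12T$ and $P^TP=2(I-\frac18T)$. Hence $A_l$ is a positive multiple of $A(\beta_l,\eta_l)$, where
\begin{equation}\label{e:beta}
\beta_l=(1-4^{-l})/6,\qquad\eta_l=ch_l^2 .
\end{equation}
The same holds for the Dirichlet versions, since interpolation commutes with extension by zero. Positive factors play no role below and are dropped.

Write $A_l=\delta I-L-L^T$, where $L$ is strictly lower triangular in the lexicographic order with $k_1$ running fastest, and put $M=\delta I-L$. A forward sweep has error operator $K_l=I-M^{-1}A_l$. Its adjoint in the energy inner product, $K_l^*=I-M^{-T}A_l$, corresponds to a backward sweep. The cycle of index $\kappa\ge1$ has error operator $\EE_0$, where
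\begin{equation}\label{e:cycle}
\EE_J=0,\qquad \EE_l=K_l^*\bigl(I-P(I-\EE_{l+1}^{\kappa})A_{l+1}^{-1}P^TA_l\bigr)K_l .
\end{equation}
The V-cycle has $\kappa=1$ and the W-cycle has $\kappa=2$.

\subsection{The infinite grid and its symbols}

Formula~\eqref{e:cycle} makes sense both on the Dirichlet grids and on $\ell^2(\Z^d)$. We denote the spectral radii of $\EE_0$ in these two cases by $\rho_h^D$ and $\rho_h^{\rm LFA}$. As $\EE_0$ is self-adjoint in the energy inner product, they are also energy norms. The number $\rho_h^{\rm LFA}$ is the usual $(J+1)$-grid LFA factor, namely the supremum over all frequencies of the spectral radius of the symbol of $\EE_0$.

We shall need only two-grid symbols. For $\theta\in(-\pi/2,\pi/2]^d$, write the functions in the space of harmonics of $\theta$ as
\[
e(k)=\hat e_{k\bmod2}\,\exp(\mathrm{i}\,\theta\cdot k),\qquad\hat e\in(\mathbb{C}^2)^{\otimes d}.
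\]
Put $c_j=\cos\theta_j\ge0$ and $s_j=\sin\theta_j$. Let $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and let $\sigma_j$ be $\sigma$ acting on the $j$-th factor. Then
\[
\hat S_j=\exp(\mathrm{i}\theta_j)\,\sigma_j,\qquad\hat C_j=c_j\sigma_j,\qquad\hat P^T=\textstyle\bigotimes_j(1,c_j).
\]
The symbols compared below are real symmetric matrices, so it suffices to test them on real vectors. We write $\hat X[\hat e]=(\hat X\hat e,\hat e)$, and $|X|^2=X^TX$ for a stencil operator $X$. For $A=A(\beta,\eta)$ we set
\[
\NN=\NN(\theta)=\ker(\hat P^T\hat A).
\]

\subsection{Relation between the Dirichlet problem and the symbols}

Let $n$ be even, and let $X^\per$ denote the version of $X$ acting on $2n$-periodic functions. Let $E$ extend a Dirichlet grid function to a $2n$-periodic function that is odd in each variable, so that $E^TE=2^dI$. The pair $(X^D,X^\per)$ is LFA-compatible in the sense of~\cite{RGZ} exactly when $X^\per E=EX^D$. The next definition describes operators for which the zero and odd extensions are interchangeable.

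\begin{definition}
A symmetric operator $Z$ on $\ell^2(\Z^d)$ is \emph{cellular} if it commutes with the translations in $2\Z^d$ and the reflections $k_j\mapsto-k_j$, and if its $(k,k')$ entry vanishes unless $k$ and $k'$ lie in a common closed cell $2m+[0,2]^d$, $m\in\Z^d$.
\end{definition}

Every polynomial in $C_1,\dots,C_d$ of degree at most one in each variable is cellular. This includes $A(\beta,\eta)$.

\begin{lem}\label{l:cell}
If $Z$ is cellular, then $(Z^D,Z^\per)$ is LFA-compatible. If also $\hat Z\ge0$ on $\NN(\theta)$ for all $\theta$, then $(Ze,e)\ge0$ for all $e\in\ker(P^TA)$, both on the Dirichlet grid and on $\ell^2(\Z^d)$.
\end{lem}

\begin{proof}
The function $Z^\per Ee$ is odd and periodic. Its value at an interior node involves only nodes of $[0,n]^d$, where $Ee$ coincides with the zero extension of $e$. Hence $Z^\per Ee=EZ^De$. The same argument applies to $A$ and to $P^T$. So if $e\in\ker(P^TA)$ on the Dirichlet grid, then $Ee\in\ker(P^TA)$ on the periodic grid, and each Fourier component of $Ee$ lies in the corresponding $\NN(\theta)$. Parseval's identity gives $2^d(Z^De,e)=(Z^\per Ee,Ee)\ge0$. On $\ell^2(\Z^d)$, Parseval's identity applies directly.
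\end{proof}

For polynomial operators, the hypothesis on $\hat Z$ can be checked at finitely many points.

\begin{lem}\label{l:affine}
Let $R$ be a real polynomial of degree at most one in each of $d$ variables. If $R(\xi)\ge0$ for all $\xi\in\{-1,0,1\}^d$ other than $(1,\dots,1)$, then $\hat R=R(\hat C_1,\dots,\hat C_d)$ is nonnegative on $\NN$.
\end{lem}

\begin{proof}
Put $\mu_j=1-2\beta s_j^2$, so that $\mu_j>0$ and $c_j^2\le\mu_j\le1$. Let $\ell_0=\bigotimes_i(\mu_i,c_i)$, and let $\ell_j$ be the same product with the $j$-th factor replaced by $(1,0)$. Since $(1,c_j)(2I-2c_j\sigma)=(2s_j^2,0)$, we have
\begin{equation}\label{e:ell}
\hat P^T\hat A=\eta\,\ell_0+2\sum_js_j^2\,\ell_j .
\end{equation}
The matrices
\[
F^j_{\pm1}=\frac1{2\mu_j}(\mu_j,\pm c_j)^T(\mu_j,\pm c_j),\qquad F^j_0=\operatorname{diag}(1-\mu_j,\ 1-c_j^2/\mu_j)
\]
are positive semidefinite. They sum to $I$, and $F^j_1-F^j_{-1}=c_j\sigma$. Therefore $\hat R=\sum_\xi R(\xi)\bigotimes_jF^j_{\xi_j}$. The term with $\xi=(1,\dots,1)$ is a multiple of $\ell_0^T\ell_0$, so $\hat R\ge0$ on $\ker\ell_0$.

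Expanding only in the directions $2,\dots,d$ gives $\hat R=\sum_{\xi'}R(c_1\sigma,\xi')\otimes\bigotimes_{j\ge2}F^j_{\xi_j}$. The terms with $\xi'\ne(1,\dots,1)$ are positive semidefinite. The quadratic form of the remaining term is a positive multiple of $(R(c_1\sigma,1,\dots,1)z,z)$, where $z=(z_0,z_1)$ satisfies $z_0=\ell_1\hat e$. On $\ker\ell_1$ this equals $R(0,1,\dots,1)z_1^2\ge0$. In the same way $\hat R\ge0$ on every $\ker\ell_j$.

The eigenvalues of $\hat R$ are $R(\pm c_1,\dots,\pm c_d)$. By interpolation, $R\ge0$ at each point of $[-1,1]^d$ with a nonpositive coordinate. Thus only the eigenvalue belonging to the all-ones vector $\mathbf 1$ can be negative. If it is not, we are done. Otherwise put $\varrho=(-\hat R[\mathbf 1])^{1/2}$. For a functional $\ell$ with $\ell\mathbf 1>0$, nonnegativity of $\hat R$ on $\ker\ell$ is equivalent to
\[
\varrho\,|\ell e'|\le(\ell\mathbf 1)\,\hat R[e']^{1/2}\quad\text{for all }e'\perp\mathbf 1 .
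\]
This property holds for $\ell_0,\dots,\ell_d$, and by the triangle inequality it holds for~\eqref{e:ell}.
\end{proof}

\section{Relaxation and multigrid}

In the next two statements the smoother $M$ and the coarse solver $B_c$ are general. We assume that $A$ and $\Lambda=M+M^T-A$ are positive definite, and that $B_c$ is symmetric with $0\le B_c\le(P^TAP)^{-1}$. We put
\[
K=I-M^{-1}A,\qquad\EE=K^*(I-PB_cP^TA)K,\qquad N=M^T-A,\qquad Y=N^T\Lambda^{-1}N .
\]
Then $\EE$ is self-adjoint and nonnegative in the energy inner product, and $\rho(\EE)<1$. Let $\Pi$ be the $A$-orthogonal projection onto the range of $P$. Part~(b) of the following lemma is a form of McCormick's bound~\cite{McC}.

\begin{lem}\label{l:crit}
Let $\gamma>0$ and $X=A^{-1}-(1+\gamma)PB_cP^T$.
\begin{itemize}
\item[(a)] We have $\rho(\EE)\le\gamma/(1+\gamma)$ if and only if $Y^{1/2}XY^{1/2}\le\gamma I$. This holds whenever $Z^{1/2}XZ^{1/2}\le\gamma I$ for some $Z\ge Y$.
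\item[(b)] It also holds if $(1+\gamma)B_c\ge(P^TAP)^{-1}$ and
\begin{equation}\label{e:mc}
(Ye,e)\le\gamma\|e\|_A^2\quad\text{for all }e\in\ker(P^TA).
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
For $z=M^{-1}Av$ we have $AKv=N^Tz$ and $\|v\|_A^2=\|Kv\|_A^2+(\Lambda z,z)$. Consequently
\[
\gamma\|v\|_A^2-(1+\gamma)(\EE v,v)_A=\gamma(\Lambda z,z)-(XN^Tz,N^Tz).
\]
So $\rho(\EE)\le\gamma/(1+\gamma)$ means that $FXF^T\le\gamma I$ for $F=\Lambda^{-1/2}N$. If $F^TF\le G^TG$, then $F=WG$ with $\|W\|\le1$, and hence $GXG^T\le\gamma I$ implies $FXF^T\le\gamma I$. Applying this to $F$ and $Y^{1/2}$ in both orders, and then to $Y^{1/2}$ and $Z^{1/2}$, proves~(a).

In case~(b), $X\le(I-\Pi)A^{-1}$. Given $w$, let $f=Y^{1/2}w$ and $e=(I-\Pi)A^{-1}f\in\ker(P^TA)$. Then $\|e\|_A^2=(e,f)\le\gamma^{1/2}\|e\|_A\|w\|$, and so $(Xf,f)\le\|e\|_A^2\le\gamma\|w\|^2$.
\end{proof}

\begin{thm}\label{t:compare}
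Let $Y^D,\EE^D$ and $Y^\per,\EE^\per$ be formed as above on the Dirichlet and periodic grids. Suppose that the two versions of $A$, and those of $PB_cP^T$, are LFA-compatible pairs. If $Y^\per$ leaves the range of $E$ invariant and $Y^D\le2^{-d}E^TY^\per E$, then $\rho(\EE^D)\le\rho(\EE^\per)$.
\end{thm}

\begin{proof}
Put $Z=2^{-d}E^TY^\per E$. Then $Y^\per E=EZ$, hence $(Y^\per)^{1/2}E=EZ^{1/2}$. Also $X^\per E=EX^D$. If $\rho(\EE^\per)\le\gamma/(1+\gamma)$, we restrict the periodic inequality in Lemma~\ref{l:crit}(a) to the range of $E$ and obtain $Z^{1/2}X^DZ^{1/2}\le\gamma I$. Since $Y^D\le Z$, the same lemma gives $\rho(\EE^D)\le\gamma/(1+\gamma)$.
\end{proof}

If the pre- and post-smoothers are compatible, the hypothesis on $Y$ holds with equality. So for cycles of this symmetric form, Theorem~\ref{t:compare} contains the bound $\rho(\EE^D)\le\rho(\EE^\per)$ that follows from~\cite[Theorem~3.2]{RGZ}.

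\subsection{Lexicographic Gauss--Seidel relaxation}

We now return to $M=\delta I-L$, for which $Y=L^TL/\delta$. For $d\ge2$ the symbol of $Y$ contains products $\sin\theta_i\sin\theta_j$, so $Y^\per$ does not preserve odd functions. We therefore replace $L^TL$ by a larger operator that does, without losing anything in the constant.

\begin{definition}
A \emph{majorant} for $A=A(\beta,\eta)$ is a cellular operator $Z$ such that $|L|^2\le Z$ on $\ell^2(\Z^d)$ and $\hat Z\le\gamma_d\,\delta\hat A$ on $\NN(\theta)$ for all $\theta$.
\end{definition}

If a majorant exists, then \eqref{e:mc} holds with $\gamma=\gamma_d$ on the Dirichlet grid. Indeed, for $e\in\ker(P^TA)$,
\begin{equation}\label{e:chain}
\|L^De\|^2\le\|Le\|^2\le(Ze,e)\le\gamma_d\,\delta\|e\|_A^2 .
\end{equation}
The first two inequalities use the zero extension of $e$, and the third is Lemma~\ref{l:cell} applied to $\gamma_d\delta A-Z$. The last two also give~\eqref{e:mc} on $\ell^2(\Z^d)$.

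The next three lemmas construct majorants. In inequalities between stencil operators on $\ell^2(\Z^d)$, we may treat the $S_j$ as complex numbers of modulus one. For vectors in $(\mathbb{R}^2)^{\otimes2}$ we write $(x,a,b,y)=(\hat e_{00},\hat e_{10},\hat e_{01},\hat e_{11})$.

\begin{lem}\label{l:2d}
Let $d\le2$, and let $\beta=0$ or $\eta\le1$. Then $A(\beta,\eta)$ has a majorant.
\end{lem}

\begin{proof}
Here $\gamma_d=1/4$. We divide $A$ by $1-\eta\beta>0$ and put $\eta'=\eta/(1-\eta\beta)$. If $d=1$, then $A=T_1+\eta'I$ and $|L|^2=I$. Since $\delta A/4-I\ge-C_1$, Lemma~\ref{l:affine} shows that $Z=I$ is a majorant.

Let $d=2$ and $A_+=T_1+T_2$. Then
\[
A=A_+-wT_1T_2+\eta'I,\qquad w=\beta+\frac{\beta}{1-\eta\beta}\in\Bigl[0,\frac{11}{30}\Bigr].
\]

\emph{Step 1: the five-point stencil.} Let $\Phi$ be the operator whose quadratic form is the sum of $\bigl((I-C_1-C_2-C_1C_2)e\bigr)^2$ over the centres of the coarse cells, plus the sum of $6e^2-8(e+C_1e)(e+C_2e)$ over the coarse nodes. It is cellular, and
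\[
\hat\Phi[\hat e]=z^2+6x^2-8pq,\qquad p=x+c_1a,\quad q=x+c_2b,\quad z=y-c_2a-c_1b-c_1c_2x .
\]
The symbol of $\frac12(A_+-|S_1+S_2|^2)$ has the quadratic form
\begin{align*}
&x^2+a^2+b^2+y^2-2c_1(xa+by)-2c_2(xb+ay)-2\cos(\theta_1-\theta_2)(xy+ab)\\
&\qquad=\bigl(s_2a-s_1b+\sin(\theta_2-\theta_1)x\bigr)^2+(z-s_1s_2x)^2+4x^2-4pq,
\end{align*}
as one checks by comparing coefficients. Since $(z-s_1s_2x)^2\ge\frac12z^2-x^2$, we obtain
\begin{equation}\label{e:five}
|S_1+S_2|^2\le A_+-\Phi .
\end{equation}

\emph{Step 2: $\hat\Phi\ge0$ on $\NN$.} The functionals $\alpha_1p+\alpha_2q+\alpha_3z+\alpha_4x$ with
\[
\alpha_1,\alpha_2\ge0,\qquad 2\alpha_3^2+\tfrac13\alpha_4^2\le\alpha_1\alpha_2
\]
form a convex cone, because the geometric mean is concave. We have
\begin{align*}
\hat P^T(\hat A_+-w\hat T_1\hat T_2)\hat e&=2\bigl(s_2^2p+s_1^2q-2ws_1^2s_2^2x\bigr),\\
\hat P^T\hat e&=(1+c_2^2)p+(1+c_1^2)q+c_1c_2z-(2-s_1^2s_2^2)x .
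\end{align*}
The first functional is in the cone because $4w^2\le3$. The second is in it because $(1+c_1^2)(1+c_2^2)=2c_1^2c_2^2+(2-s_1^2s_2^2)$ and $0\le2-s_1^2s_2^2\le3$. Hence $\hat P^T\hat A$ is in the cone, with $\alpha_1\alpha_2>0$. On its kernel,
\[
4\alpha_1\alpha_2\,pq\le(\alpha_1p+\alpha_2q)^2=(\alpha_3z+\alpha_4x)^2\le\alpha_1\alpha_2\bigl(\tfrac12z^2+3x^2\bigr),
\]
which says that $\hat\Phi[\hat e]\ge0$.

\emph{Step 3: the nine-point stencil.} With $\lambda=1-2w\in[\frac4{15},1]$ we have
\[
A=\lambda A_++2(1-\lambda)(I-C_1C_2)+\eta'I,\qquad L^T=\lambda(S_1+S_2)+(1-\lambda)C_1S_2,
\]
and $\delta\ge2+2\lambda$. We expand $|L|^2$ and use \eqref{e:five}, $C_1^2\le I$, and
\[
2C_1\operatorname{Re}(S_1S_2^{-1})=C_2+\operatorname{Re}(S_1^2S_2^{-1})\le C_2+I.
\]
This gives
\[
|L|^2\le Z:=\lambda^2(A_+-\Phi)+(1-\lambda)(I+2\lambda C_1+\lambda C_2).
\]
Moreover,
\[
\tfrac14\delta A-Z\ge\tfrac{1+\lambda}2(A-\eta'I)-Z=\lambda^2\Phi+(1-\lambda)R(C_1,C_2),
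\]
where $R(\xi)=3\lambda(1-\xi_1)-\xi_2\bigl(2\lambda+(1+\lambda)\xi_1\bigr)$. For $\xi_1=1,0,-1$ this polynomial equals $-(1+3\lambda)\xi_2$, $\lambda(3-2\xi_2)$ and $6\lambda+(1-\lambda)\xi_2$, respectively. As $\lambda\ge1/7$, it satisfies the hypothesis of Lemma~\ref{l:affine}. By that lemma and Step~2, $Z$ is a majorant.
\end{proof}

\begin{lem}\label{l:fine}
For $d\ge3$ and every $\eta>0$, the operator $A(0,\eta)$ has a majorant.
\end{lem}

\begin{proof}
In one dimension, let $G$ and $H$ be the operators with quadratic forms
\[
\sum_{k\text{ odd}}\Bigl(\frac{e(k+1)-e(k-1)}2\Bigr)^2\qquad\text{and}\qquad\sum_{k\text{ odd}}\Bigl(e(k)-\frac{e(k+1)+e(k-1)}2\Bigr)^2 .
\]
Let $G_j,H_j$ be these operators acting in direction $j$. Their products with distinct indices are cellular. For the rest of the proof we work with symbols and omit the hats on operators. On the $j$-th factor,
\[
G_j=s_j^2(1,0)^T(1,0),\qquad H_j=(-c_j,1)^T(-c_j,1),\qquad t_j:=I-c_j\sigma_j=G_j+H_j .
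\]

\emph{Step 1: construction of $Z$.} Since $L^T=\sum_jS_j$,
\[
|L|^2=d^2I-\sum_{i<j}|S_i-S_j|^2=d^2I-2(d-1)\sum_jt_j+2\sum_{i<j}V_{ij},\qquad V_{ij}=t_it_j+s_is_j\sigma_i\sigma_j .
\]
We bound $V_{12}$ as a $4\times4$ matrix. Put
\[
g=s_1s_2x,\quad\zeta=y-c_2a-c_1b+c_1c_2x,\quad u_1=s_1c_2x,\quad v_1=s_1b,\quad u_2=s_2c_1x,\quad v_2=s_2a .
\]
The quadratic forms of $G_1G_2$, $H_1H_2$ and $G_i$ $(i=1,2)$ are $g^2$, $\zeta^2$ and $g^2+u_i^2+v_i^2$. Hence
\[
(V_{12}-G_1H_2-H_1G_2)[\hat e]=g^2+\zeta^2+2s_1s_2(xy+ab)=(g+\zeta)^2+2(v_1v_2+u_1v_2+v_1u_2-u_1u_2).
\]
We have $(g+\zeta)^2\le3g^2+\frac32\zeta^2$. The last term is at most $\frac32(u_1^2+v_1^2+u_2^2+v_2^2)$, because $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ has norm $\sqrt2\le\frac32$. Thus
\[
2V_{12}\le3(G_1+G_2)+2(G_1H_2+H_1G_2)+3H_1H_2 ,
\]
and likewise for the other pairs. With $H_i'=\sum_{j\ne i}H_j$ it follows that
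\[
|L|^2\le Z:=d^2I-2(d-1)\sum_jt_j+\sum_i\bigl(3(d-1)G_i+2G_iH_i'+\tfrac32H_iH_i'\bigr).
\]
Now $\gamma_d\delta A\ge((d-1)^2+1)\sum_jt_j$ and $d^2-3(d-1)\ge3$. It therefore suffices to prove that, on $\NN$,
\begin{equation}\label{e:goal}
\sum_i\Bigl(G_i(2H_i'-3I)+\tfrac32H_iH_i'\Bigr)\le d^2\Bigl(\sum_jH_j-I\Bigr).
\end{equation}

\emph{Step 2: the right side of~\eqref{e:goal}.} Put $\tau_j=1+c_j^2$ and $r_j=s_j^2/\tau_j\le1$. In the orthonormal basis $\phi_j=\tau_j^{-1/2}(1,c_j)^T$, $\psi_j=\tau_j^{-1/2}(-c_j,1)^T$, we have
\[
H_j=\operatorname{diag}(0,\tau_j),\qquad G_j=r_j(1,-c_j)^T(1,-c_j).
\]
For $\alpha\subseteq\{1,\dots,d\}$, let $f_\alpha$ be the coefficient of $\hat e$ on the tensor product that has $\psi_j$ for $j\in\alpha$ and $\phi_j$ otherwise. Put $\tau_\alpha=\sum_{j\in\alpha}\tau_j$, and abbreviate $f_{\{j\}}$ to $f_j$. The right side of~\eqref{e:goal} has the form $d^2\sum_\alpha(\tau_\alpha-1)f_\alpha^2$.

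As $\hat P$ is a multiple of $\bigotimes_j\phi_j$, the condition $\hat e\in\NN$ reads $\eta f_\emptyset+2\sum_jr_j(f_\emptyset-c_jf_j)=0$. Equivalently,
\[
f_\emptyset=\sum_j\lambda_jc_jf_j,\qquad\lambda_j=\frac{r_j}{\eta/2+\sum_ir_i}.
\]
Since $\sum_j\lambda_j\le1$, we get $f_\emptyset^2\le\sum_j\lambda_jc_j^2f_j^2$. Since $\sum_ir_i\le d$, we also have $1-\lambda_j\ge\frac1d\sum_{i\ne j}r_i$. So the right side of~\eqref{e:goal} is at least
\begin{equation}\label{e:budget}
3\sum_j\sum_{i\ne j}r_ic_j^2f_j^2+d^2\sum_{|\alpha|\ge2}(\tau_\alpha-1)f_\alpha^2 .
\end{equation}

\emph{Step 3: the left side of~\eqref{e:goal}.} Its $i$-th summand has the form
\[
\sum_{\alpha\not\ni i}(2\tau_\alpha-3)\,r_i(f_\alpha-c_if_{\alpha\cup\{i\}})^2+\frac32\sum_{\alpha\ni i}\tau_i(\tau_\alpha-\tau_i)f_\alpha^2 .
\]
In the first sum, the term with $\alpha=\emptyset$ is nonpositive. For $\alpha=\{j\}$ we have $2\tau_j-3\le c_j^2$, so the term is at most
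\[
r_ic_j^2\bigl(3f_j^2+\tfrac32c_i^2f_{\{i,j\}}^2\bigr)\le3r_ic_j^2f_j^2+s_i^2f_{\{i,j\}}^2 .
\]
For $|\alpha|\ge2$ the term is at most $(2\tau_\alpha-3)s_i^2(f_\alpha^2+f_{\alpha\cup\{i\}}^2)$.

The contributions containing $f_j^2$ add up to the first sum in~\eqref{e:budget}. It remains to show that, for $|\alpha|\ge2$, each index $i$ contributes at most $d(\tau_\alpha-1)$ to the coefficient of $f_\alpha^2$. If $i\notin\alpha$, it contributes at most $2\tau_\alpha-3$, which suffices. If $i\in\alpha$, put $\tau'=\tau_\alpha-\tau_i\in[1,2d-2]$. Since $s_i^2=2-\tau_i$, we need
\[
(2-\tau_i)\max\{1,2\tau'-3\}+\tfrac32\tau_i\tau'\le d(\tau'+\tau_i-1).
\]
Both sides are affine in $\tau_i\in[1,2]$. For $\tau_i=2$ the inequality holds because $d\ge3$. For $\tau_i=1$ it reads $\max\{1,2\tau'-3\}\le(d-\frac32)\tau'$. This is clear for $d\ge4$, and it holds for $d=3$ because then $1\le\tau'\le4$.
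\end{proof}

\begin{lem}\label{l:3d}
Let $d=3$ and $\eta\le1$. If $\beta=\frac18$ or $\frac5{32}\le\beta\le\frac16$, then $A(\beta,\eta)$ has a majorant.
\end{lem}

\begin{proof}
Here $\gamma_3=5/12$. Put $\mu=1-2\beta\ge\frac23$ and $\nu=1-4\beta\ge\frac13$, and regard $A$ as a polynomial $A(\xi)$ in $\xi_j=C_j$. Without the nonnegative term containing $\eta$, its values on $\{-1,0,1\}^3\setminus\{(1,1,1)\}$ are
\[
2,\quad4,\quad4\mu,\quad4\mu+2\nu,\quad8\nu,\quad6\mu^2,\quad4\mu^2+4\mu\nu,\quad8\mu\nu+2\nu^2,\quad12\nu^2 .
\]
The first eight are at least $2$. The last is taken at $(-1,-1,-1)$ and is at least $4/3$.

The diagonal entry is $\delta=6\mu^2+\eta\mu^3$. The entries for neighbours that differ in one, two and three coordinates are $-w_1,-w_2,-w_3$, where
\[
w_1=\mu(1-6\beta)-\eta\beta\mu^2,\qquad w_2=2\beta(1-3\beta)-\eta\beta^2\mu,\qquad w_3=3\beta^2-\eta\beta^3 .
\]
We have $w_2\ge w_3>0$ and
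\[
L^T=w_1S_1+(w_1+2w_2C_1)S_2+B(C_1,C_2)S_3,\qquad B(\xi_1,\xi_2)=w_1+2w_2(\xi_1+\xi_2)+4w_3\xi_1\xi_2 .
\]
Put $\omega=3|w_1|+6w_2+4w_3$. For $\eta=0$ this expression equals $3\mu^2$.

\emph{Case $\beta=1/8$.} Here $w_1>\frac19$, $w_2>\frac17$, $\omega\le\frac{27}{16}$, $\delta\ge\frac{27}8$ and $12\nu^2=3$. Write $L^T=\sum_m\omega_mU_m$ as a combination of $13$ shifts $U_m$ with positive weights $\omega_m$. Then
\[
|L|^2=\omega^2I-\sum_{m<m'}\omega_m\omega_{m'}|U_m-U_{m'}|^2 .
\]
Keeping only the pairs $\{S_i,S_iS_j\}$ with $i\ne j$ gives $|L|^2\le Z:=\omega^2I-2w_1w_2\sum_jT_j$. At each $\xi\in\{-1,0,1\}^3\setminus\{(1,1,1)\}$,
\[
Z(\xi)\le\frac{729}{256}-\frac4{63}<\frac{720}{256}\le\frac56\,\delta\le\gamma_3\,\delta A(\xi),
\]
and Lemma~\ref{l:affine} applies to $\gamma_3\delta A-Z$.

\emph{Case $5/32\le\beta\le1/6$.} Using $|w_1|\le\mu(1-6\beta)+\eta\beta\mu^2$, $3\beta\nu\le\frac3{16}<\frac12\mu^2$ and $\mu\le\frac{11}{16}$, we find
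\[
\omega\le3\mu^2+3\eta\beta\mu\nu\le\delta/2<5/3 .
\]
Hence $\omega^2\le\frac56\delta$. Also $w_3\ge\frac{17}6\beta^2>\frac1{16}$.

By the triangle inequality, $|L|^2\le g(C_1,C_2)$ with $g=(|B|+2|w_1|+2w_2)^2$. The function $g$ is convex in each variable separately. On $[-1,1]^2$ it is therefore bounded by its bilinear interpolant $Z$ at the four vertices. On this square $Z\le\omega^2\le\frac56\delta$, so $Z\le\gamma_3\delta A$ wherever $A(\xi)\ge2$. For the remaining point $(-1,-1,-1)$, we use $|B(-1,-1)|\le|w_1|+4w_2-4w_3$ to get
\[
Z(-1,-1)\le(\omega-8w_3)^2\le\Bigl(\frac76\Bigr)^2<\frac5{12}\cdot\frac83\cdot\frac43\le\gamma_3\,\delta A(-1,-1,-1).
\]
By Lemma~\ref{l:affine}, $Z(C_1,C_2)$ is a majorant.
\end{proof}

\subsection{Two-grid and multigrid convergence factors}

We can now state the main result.

\begin{thm}\label{t:main}
Consider the cycle~\eqref{e:cycle} with any index $\kappa\ge1$. Assume that either $J=1$ and $d\geq1$ is arbitrary, or $d\le3$ and $ch_{J-1}^2\le1$. Then
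\[
\rho_d-Ch^2\le\rho_h^D\le\rho_d\qquad\text{and}\qquad\rho_d-Ch^2\le\rho_h^{\rm LFA}\le\rho_d,
\]
where $\rho_d$ is given by~\eqref{e:rho} and $C$ depends only on $d$ and $c$. In particular $|\rho_h^D-\rho_h^{\rm LFA}|\le Ch^2$, uniformly in the number of levels.
\end{thm}

\begin{proof}
The argument is the same on the Dirichlet grids and on $\ell^2(\Z^d)$.

\emph{Upper bound.} By~\eqref{e:beta}, $\beta_0=0$, $\beta_1=\frac18$, and $\beta_l\in[\frac5{32},\frac16]$ for $l\ge2$. By assumption $\eta_l\le1$ for $1\le l<J$. Lemmas~\ref{l:2d}--\ref{l:3d} thus give a majorant on every level $l<J$. By~\eqref{e:chain}, inequality~\eqref{e:mc} holds on these levels with $\gamma=\gamma_d$.

Suppose that $\EE_{l+1}$ is self-adjoint in the energy inner product, with spectrum in $[0,\rho_d]$. This is true for $\EE_J=0$. Then $B_c=(I-\EE_{l+1}^\kappa)A_{l+1}^{-1}$ is symmetric and
\[
(1+\gamma_d)^{-1}A_{l+1}^{-1}\le B_c\le A_{l+1}^{-1}.
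\]
By Lemma~\ref{l:crit}(b), $\EE_l$ has the same property as $\EE_{l+1}$. Induction gives $\rho(\EE_0)\le\rho_d$.

\emph{Lower bound.} We work on level $0$. Since $B_c\le A_1^{-1}$,
\begin{equation}\label{e:tg}
\rho(\EE_0)\ge\|(I-\Pi)K\|_A^2=\|K^*(I-\Pi)\|_A^2 .
\end{equation}
The following estimate is one half of the two-grid identity of~\cite{FVZ}. Let $\widetilde M=M^TM/\delta=A+L^TL/\delta$. Given $v$ outside the range of $P$, let $y$ be its component $\widetilde M$-orthogonal to that range, and put $e=A^{-1}\widetilde My\in\ker(P^TA)$. Then
\[
\|K^*e\|_A^2=\|e\|_A^2-\|y\|_{\widetilde M}^2,\qquad\|y\|_{\widetilde M}^2=(Ae,v)\le\|e\|_A\|v\|_A .
\]
Together with~\eqref{e:tg}, this gives
\begin{equation}\label{e:low}
\rho(\EE_0)\ge1-\|v\|_A^2\big/\|y\|_{\widetilde M}^2 .
\end{equation}

Fix a nonzero $\chi\in C_0^\infty((0,1)^d)$ and take $v(k)=\chi(hk)\sin(\pi k_1/2)$. It suffices to consider small $h$, for which the stencils applied to $v$ do not reach the boundary. Then $\|v\|^2$ is of order $h^{-d}$. The function $v$ vanishes for even $k_1$, and $\|S_jv-v\|=O(h)\|v\|$ for $j\ge2$. It follows that
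\begin{align*}
\|v\|_A^2&=(2+O(h^2))\|v\|^2,\\
\|Lv\|^2&=\bigl(1+(d-1)^2\bigr)\|v\|^2-\sum_{2\le i<j}\|(S_i-S_j)v\|^2=\bigl(1+(d-1)^2+O(h^2)\bigr)\|v\|^2 .
\end{align*}
As $\delta=2d+ch^2$, we obtain $\|v\|_{\widetilde M}^2=(1+\gamma_d+O(h^2))\|v\|_A^2$.

The stencil of $\widetilde M$ is constant and symmetric, so it maps $\sin(\pi k_1/2)$ to a multiple of itself, and $P^T$ annihilates this function. Since $\chi$ is Lipschitz, $g=P^T\widetilde Mv$ satisfies $\|g\|=O(h)\|v\|$. Furthermore $\|L\|\le d$, so $\widetilde M\ge\delta^{-1}(\delta-d)^2I\ge\frac d2I$. As $P^TP\ge I$, also $P^T\widetilde MP\ge\frac d2I$. Hence
\[
\|y\|_{\widetilde M}^2=\|v\|_{\widetilde M}^2-\bigl((P^T\widetilde MP)^{-1}g,g\bigr)=(1+\gamma_d+O(h^2))\|v\|_A^2 ,
\]
and \eqref{e:low} yields $\rho(\EE_0)\ge\rho_d-Ch^2$.
\end{proof}

\section{Examples and extensions}

Theorem~\ref{t:main} gives the limits $1/5$, $1/5$ and $5/17$ for $d=1,2,3$. In these dimensions the V-cycle has the same limiting factor as the two-grid method, however many levels are used. The restriction on $c$ is void for the full hierarchy ending at $h_J=1/2$ when $c\le16$. For larger $c$ it is met by solving exactly on a grid whose size does not depend on $h$. The bounds for $\rho_h^D$ extend to the Poisson equation: for fixed $h$ this factor is continuous at $c=0$, and $C$ is uniform for $c\le1$. Finally, the V-cycle operator equals $\mathcal H^*\mathcal H$, where $\mathcal H$ is the V-cycle with pre-smoothing only. Under the hypotheses of the theorem, $\|\mathcal H\|_A\le\sqrt{\rho_d}$ and $\|\mathcal H\|_A\to\sqrt{\rho_d}$ as $h\to0$.

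Theorem~\ref{t:compare} applies to lexicographic line relaxation in two dimensions and, more generally, to relaxation of the hyperplanes $k_d=\text{const}$ in increasing order. These smoothers are not compatible. For them $\Lambda=\sum_{j<d}T_j+(2+ch^2)I$ and $N=S_d^{-1}$. Thus $Y^\per=(\Lambda^\per)^{-1}$ and $Y^D\le(\Lambda^D)^{-1}$, and $\Lambda$ is cellular. With one forward and one backward sweep, the Dirichlet two-grid factor therefore never exceeds the LFA factor. This holds for the Galerkin coarse operator $2^{d-2}A(\frac18,4ch^2)$, and also for the larger rediscretized operator $2^{d-2}A(0,4ch^2)$ used in~\cite{RGZ}.

Two hypotheses of Theorem~\ref{t:main} cannot simply be dropped. Take $d=1$, $c=0$ and $J=1$. Then $\ker(P^TA)$ consists of the functions vanishing at the coarse nodes. With $m$ sweeps on each side, the convergence factor is the maximum of $\|(K^*)^me\|_A^2/\|e\|_A^2$ over this space. Its LFA value is
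\[
\max_\theta\ \frac12\left(\frac{1-\cos\theta}{(5-4\cos\theta)^m}+\frac{1+\cos\theta}{(5+4\cos\theta)^m}\right),
\]
which equals $1/5$ for $m=1$ and $9/200$ for $m=2$.

\emph{Two sweeps.} Let $n\ge4$ and $e=(1,0,\dots,0)$. Two backward sweeps turn $e$ into $(\frac18,\frac14,\frac14,0,\dots,0)$, and the energy falls from $2$ to $3/32$. The Dirichlet factor is therefore at least $3/64>9/200$ on every such grid.

\emph{A Neumann condition.} Let $m=1$ and $n\ge6$, and impose a Neumann condition at node $n$, so that the last row of $A$ is $e(n)-e(n-1)$. Let $e$ take the values $-4,6,-1$ at the nodes $n-1,n-3,n-5$ and vanish elsewhere. One backward sweep produces $-4,-2,2,1$ at the nodes $n,n-1,n-2,n-3$, and zero elsewhere. The energy falls from $106$ to $22$, so the factor is at least $11/53>1/5$. For compatible smoothers, by contrast, Neumann conditions are covered by even reflection~\cite{RGZ}.

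The validity of LFA for lexicographic relaxation thus depends on the boundary condition and on the number of sweeps. Our results leave open pointwise relaxation with rediscretized coarse operators for $d\ge2$, and cycles with more than two grids for $d\ge4$.

\end{document}
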